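# An Elementary Proof of the Oracle Inequality for Regularized Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the oracle inequality of Steinwart, Hush, and Scovel for clipped kernel-based least squares regression with an arbitrary regularization exponent. The empirical process theory in the original argument is replaced by one finite-dimensional Gaussian integral, and the only tail bound used is Markov's inequality. The proof yields the full statement, with smaller values for its three numerical constants and for a wider range of exponents.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ consist of independent observations from a distribution $P$ on $X\times[-M,M]$. For the loss $L(y,t)=(y-t)^2$, the risk and the empirical risk of a measurable $f:X\to\mathbb R$ are

$$\mathcal R_{L,P}(f):=\int (y-f(x))^2\,dP(x,y),\qquad \mathcal R_{L,D}(f):=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$

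The smallest possible risk $\mathcal R^*_{L,P}$ is attained by the regression function $f_P^*(x)=\mathbb E_P(y\mid x)$. We study the estimators

$$f_{D,\lambda}\in\arg\min_{f\in H}\Big(\lambda\|f\|_H^q+\mathcal R_{L,D}(f)\Big),\tag{1}$$

where $H$ is a reproducing kernel Hilbert space (RKHS) and $\lambda,q>0$. Predictions are made with the clipped function $\widehat f_{D,\lambda}$, where $\widehat f:=\max\{-M,\min\{f,M\}\}$.

For $q=2$ and $f_P^*\in H$, optimal rates are due to Caponnetto and De Vito [3]. Mendelson and Neeman [10] analyzed more slowly growing penalties. Building on their work, Steinwart, Hush, and Scovel [15, Theorem 1] proved an oracle inequality that covers every $q\ge1$, every sample size, and every confidence level, without requiring $f_P^*\in H$. Their proof starts from a general oracle inequality [14, Theorem 7.20], which rests on Talagrand's inequality, symmetrization, and peeling. It then bounds local Rademacher averages by chaining [14, Theorem 7.16], and it passes from eigenvalues to empirical entropy numbers by [14, Corollary 7.31] and Carl's inequality.

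Later approaches avoid this machinery but prove different statements, all for $q=2$. The integral operator method of [7, 18] obtains the same rates even without clipping. It relies on concentration inequalities for operators, and the rates are stated for sufficiently large $n$ with a quadratic dependence on the confidence parameter $\tau$. The most elementary analysis we know is that of Mourtada and Rosasco [11]. It bounds the expected risk, is stated for a well-specified model, and carries factors $1+1/(\lambda n)$. Closest in method to the present work is Flynn's PAC-Bayesian analysis [8], which gives optimal rates for fixed design, $f^*_P\in H$, and uniformly bounded eigenfunctions.

Our aim is to prove all of [15, Theorem 1] by elementary means. We take the exponential moment bound for a *single* bounded function and integrate it against a Gaussian measure. Clipping is a contraction, so the population risk of a clipped function is stable under perturbations. Clipping also never increases the loss, so it can be dropped from the empirical risk, which is then exactly quadratic. Consequently, if the integrand is large at one point, it dominates a large Gaussian bump, and the integral is large as well. The integral therefore controls the supremum, at the price of a determinant whose expectation is bounded directly by the eigenvalues.

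Several of these ingredients are classical. Integrating an exponential moment against a prior is the basis of PAC-Bayesian bounds [4, 19] and of the method of mixtures [5, 1]. Audibert and Catoni [2] used Gaussian perturbations to analyze least squares estimators. Log-determinants arise from Gaussian priors in [17, 13, 12], and [13] compares their expectation with the spectrum of the integral operator. High-probability bounds for averages of clipped sequential predictors appear in [16], and uniform penalized inequalities for truncated least squares in [9]. Our last step, a comparison with the population minimizer of (1), follows [15]. What we add is the observation that, with clipping handled as above, the Gaussian integral alone supplies the uniform bound that is needed.

Section 2 states the oracle inequality and the two uniform bounds behind it, and Section 3 proves them. The lower bounds of [15] are a separate result and are not revisited.

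## 2 Results

Throughout, $X$ is a measurable space, $M>0$, and $P$ is a distribution on $X\times[-M,M]$ with marginal $P_X$. We fix a version of $f_P^*$ with values in $[-M,M]$ and write

$$\mathcal E(f):=\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}=\|f-f_P^*\|_{L_2(P_X)}^2,\qquad \mathcal E_D(f):=\mathcal R_{L,D}(f)-\mathcal R_{L,D}(f_P^*).$$

Further, $k$ is a measurable kernel on $X$ with $\sup_x k(x,x)=1$ and separable RKHS $H$. In particular, $\|f\|_\infty\le\|f\|_H$ on $H$. We use one standard fact about kernels [14, Theorems 4.26 and 4.27]: if $J:H\to L_2(P_X)$ sends a function to its equivalence class, then the integral operator

$$T_kf:=\int_X k(x',\cdot)f(x')\,dP_X(x')$$

on $L_2(P_X)$ equals $JJ^*$ and is of trace class. Its nonzero eigenvalues, repeated according to multiplicity and followed by zeros if necessary, are denoted by $\mu_1\ge\mu_2\ge\dots$. Finally, the approximation error function is

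$$A_q(\lambda):=\inf_{f\in H}\big(\lambda\|f\|_H^q+\mathcal E(f)\big).$$

Both this infimum and the one in (1) are attained, since the objectives are coercive and weakly lower semicontinuous. If (1) has several solutions, the following theorem applies to all of them simultaneously.

**Theorem 1** *Suppose that there are $a>0$ and $p\in(0,1)$ with*

$$\mu_i\le a\,i^{-1/p},\qquad i\ge1,\tag{2}$$

*and that there are $C\ge1$ and $s\in(0,1]$ with*

$$\|f\|_\infty\le C\,\|f\|_H^s\,\|f\|_{L_2(P_X)}^{1-s},\qquad f\in H.\tag{3}$$

*Let $q>\frac{2p}{1+p}$, $\lambda>0$, $\tau>0$, and $n\ge1$. Then, with probability at least $1-3e^{-\tau}$,*

$$\begin{aligned}\mathcal R_{L,P}(\widehat f_{D,\lambda})-\mathcal R^*_{L,P}\le{}& 6A_q(\lambda)+c_{p,q}\Big(\frac{a^{pq}M^{2q}}{\lambda^{2p}n^q}\Big)^{\frac1{q-2p+pq}}\\&+\frac{64\,C^2M^{2-2s}\tau}{n}\Big(\frac{A_q(\lambda)}\lambda\Big)^{\frac{2s}q}+\frac{288M^2\tau}n ,\end{aligned}$$

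*where $c_{p,q}$ depends on $p$ and $q$ alone.*

Since $\frac{2p}{1+p}<1$, this contains [15, Theorem 1]. That result assumes $q\ge1$, $\lambda\le1$, and $a\ge16M^4$, and it has the constants $9$, $120$, $3516$ in place of $6$, $64$, $288$. The learning rates derived from it in [15] thus follow as well. For instance, if $q=2$, $s=p$, and $A_2(\lambda)\le c\lambda^\beta$ with $\beta\in(0,1]$, then $\lambda=n^{-1/(\beta+p)}$ gives the rate $n^{-\beta/(\beta+p)}$.

The core of the proof is the next inequality, which needs neither (2) nor (3) and does not involve the estimator. It measures the size of $H$ by

$$G(\gamma):=\sum_{i\ge1}\ln\Big(1+\frac{2\mu_i}{\gamma}\Big)<\infty,\qquad\gamma>0 .$$

**Theorem 2** *Let $\gamma>0$, $t>0$, and $n\ge1$. With probability at least $1-2e^{-t}$, every $f\in H$ satisfies*

$$\mathcal E(\widehat f\,)\le4\,\mathcal E_D(f)+4\gamma\|f\|_H^2+\frac{32M^2\big(G(\gamma)+3t\big)}n .$$

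Under (2), choosing $\gamma$ according to the norm of $f$ gives the following bound.

**Corollary 3** *Assume (2), let $\tau\ge1$ and $n\ge 1$, and put*

$$\theta:=\frac{2p}{1+p},\qquad w:=c_p\Big(\frac{a^pM^2}n\Big)^{\frac1{1+p}},$$

*where $c_p:=32+2I_p^{1/p}$ and $I_p:=\int_0^\infty\ln(1+z^{-1/p})\,dz<\infty$. With probability at least $1-2e^{-\tau}$, every $f\in H$ satisfies*

$$\mathcal E(\widehat f\,)\le4\,\mathcal E_D(f)+4w\|f\|_H^{\theta}+\frac{224M^2\tau}n .$$

Neither $q$ nor $\lambda$ appears here. This explains why all exponents can be treated at once: the penalty in (1) only has to dominate $w\|f\|_H^\theta$ up to an additive constant, and this constant produces the second term of Theorem 1.

## 3 Proofs of the Upper Bounds

We use two properties of clipping. For all $f,g:X\to\mathbb R$,

$$|\widehat f-\widehat g\,|\le|f-g|\qquad\text{and}\qquad\mathcal E_D(\widehat g\,)\le\mathcal E_D(g),\tag{4}$$

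where the second holds because $|y_i|\le M$. Our first lemma is the usual Bernstein-type moment bound for one function.

**Lemma 4** *Let $B\ge M$, let $g:X\to[-B,B]$ be measurable, and put $\eta:=1/(16B^2)$. Then*

$$\mathbb E\exp\Big(n\eta\big(\tfrac12\mathcal E(g)-\mathcal E_D(g)\big)\Big)\le1\qquad\text{and}\qquad\mathbb E\exp\Big(n\eta\big(\mathcal E_D(g)-\tfrac32\mathcal E(g)\big)\Big)\le1 .$$

**Proof:** For $(x,y)\sim P$, set $d:=g(x)-f_P^*(x)$, $\varepsilon:=y-f_P^*(x)$, and

$$h:=(y-g(x))^2-(y-f_P^*(x))^2=d^2-2d\varepsilon .$$

Then $|h|\le4B^2$ and $d^2\le4B^2$. Since $\mathbb E(\varepsilon\mid x)=0$ and $\mathbb E(\varepsilon^2\mid x)\le M^2$, we have

$$\mathbb Eh=\mathcal E(g),\qquad\mathbb Eh^2=\mathbb E(d^4+4d^2\varepsilon^2)\le8B^2\mathcal E(g).$$

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives

$$\mathbb Ee^{\pm\eta h}\le1\pm\eta\,\mathcal E(g)+\tfrac\eta2\,\mathcal E(g)\le\exp\Big(\big(\tfrac12\pm1\big)\eta\,\mathcal E(g)\Big).$$

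Both claims follow because $n\mathcal E_D(g)$ is a sum of $n$ independent copies of $h$. ∎

The second lemma is of a type familiar from experimental design, compare [6].

**Lemma 5** *Let $A$ be a positive definite $m\times m$ matrix and let $v_1,\dots,v_n$ be independent, bounded random vectors in $\mathbb R^m$. Then $Q:=A+\sum_iv_iv_i^\top$ satisfies $\mathbb E\det Q\le\det\mathbb EQ$.*

**Proof:** For $n=1$, the matrix $S:=A^{-1/2}\,\mathbb E(v_1v_1^\top)A^{-1/2}$ is positive semidefinite, so

$$\mathbb E\det Q=\det A\cdot\mathbb E\big(1+v_1^\top A^{-1}v_1\big)=\det A\cdot(1+\operatorname{tr}S)\le\det A\cdot\det(I+S)=\det\mathbb EQ .$$

For general $n$, apply this to one vector at a time, conditionally on the remaining ones. ∎

**Proof of Theorem 2:** Put $\kappa:=n/(16M^2)$ and

$$\Delta_D(f):=\tfrac14\mathcal E(\widehat f\,)-\mathcal E_D(f)-\gamma\|f\|_H^2 .$$

We have to show that $\sup_{f\in H}\kappa\Delta_D(f)\le\frac12(G(\gamma)+3t)$ with probability at least $1-2e^{-t}$.

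The compact operator $J^*J$ has the same nonzero eigenvalues as $T_k=JJ^*$, including multiplicities. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $H$ consisting of eigenvectors of $J^*J$. We first work on $H_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$, which this basis identifies isometrically with $\mathbb R^m$. Writing $\varphi:=(\varphi_1,\dots,\varphi_m)^\top$, we define

$$\Sigma_D:=\frac1n\sum_{i=1}^n\varphi(x_i)\varphi(x_i)^\top,\qquad\Sigma:=\mathbb E\,\Sigma_D,\qquad Q:=I+\frac{\Sigma+\Sigma_D}\gamma .$$

The entries of $\Sigma$ are $\langle J^*J\varphi_i,\varphi_j\rangle_H$, so $\Sigma$ is the diagonal matrix of the eigenvalues belonging to $\varphi_1,\dots,\varphi_m$. Lemma 5 with $A=I+\Sigma/\gamma$ therefore yields

$$\mathbb E\det Q\le\det(I+2\Sigma/\gamma)\le e^{G(\gamma)}.\tag{5}$$

Next, consider the Gaussian average

$$Z:=\Big(\frac{\kappa\gamma}\pi\Big)^{m/2}\int_{H_m}\exp\Big(\kappa\big(\tfrac12\mathcal E(\widehat g\,)-\mathcal E_D(g)-\gamma\|g\|_H^2\big)\Big)\,dg .$$

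The function $(\kappa\gamma/\pi)^{m/2}e^{-\kappa\gamma\|g\|_H^2}$ is a probability density. Hence Tonelli's theorem, the second inequality in (4), and Lemma 4 applied to $\widehat g$ with $B=M$ give

$$\mathbb EZ\le1.\tag{6}$$

Now fix $D$ and $f\in H_m$, and substitute $g=f+u$. By the first inequality in (4),

$$\mathcal E(\widehat f\,)\le2\,\mathcal E(\widehat g\,)+2\|\widehat f-\widehat g\,\|^2_{L_2(P_X)}\le2\,\mathcal E(\widehat g\,)+2u^\top\Sigma u .$$

Expanding the squares shows

$$\mathcal E_D(g)+\gamma\|g\|_H^2=\mathcal E_D(f)+\gamma\|f\|_H^2+\ell(u)+u^\top(\gamma I+\Sigma_D)u,$$

where $\ell$ is linear in $u$. Together, these imply

$$\tfrac12\mathcal E(\widehat g\,)-\mathcal E_D(g)-\gamma\|g\|_H^2\ \ge\ \Delta_D(f)-\ell(u)-\gamma\,u^\top Qu .$$

We insert this into $Z$. Averaging over $u$ and $-u$ turns $e^{-\kappa\ell(u)}$ into $\cosh(\kappa\ell(u))\ge1$, and thus

$$Z\ \ge\ e^{\kappa\Delta_D(f)}\Big(\frac{\kappa\gamma}\pi\Big)^{m/2}\int_{\mathbb R^m}e^{-\kappa\gamma\,u^\top Qu}\,du\ =\ \frac{e^{\kappa\Delta_D(f)}}{\sqrt{\det Q}} .$$

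Neither $Z$ nor $Q$ depends on $f$. By (5), (6), and Markov's inequality, both $Z\le e^t$ and $\det Q\le e^{G(\gamma)+t}$ hold with probability at least $1-2e^{-t}$, and in that case

$$\sup_{f\in H_m}\kappa\Delta_D(f)\le\tfrac12\big(G(\gamma)+3t\big).\tag{7}$$

If $H$ is finite-dimensional, we take $m=\dim H$. Otherwise, note that $\Delta_D$ is continuous on $H$ and that $\bigcup_mH_m$ is dense. The events (7) are therefore measurable and decrease, as $m\to\infty$, to the corresponding event for $H$. Its probability is thus at least $1-2e^{-t}$. ∎

**Proof of Corollary 3:** By (2) and comparison of the sum with an integral,

$$G(\gamma)\le\int_0^\infty\ln\Big(1+\frac{2a}\gamma z^{-1/p}\Big)dz=I_p\Big(\frac{2a}\gamma\Big)^p .$$

For each integer $j\ge1$, we apply Theorem 2 with $t=\tau+j$ and $\gamma_j:=2a(I_p/j)^{1/p}$, for which $G(\gamma_j)\le j$. Since $\sum_{j\ge1}e^{-j}\le1$, with probability at least $1-2e^{-\tau}$ we have

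$$\mathcal E(\widehat f\,)\le4\,\mathcal E_D(f)+4\gamma_j\|f\|_H^2+\frac{M^2(128j+96\tau)}n\qquad\text{for all }f\in H,\ j\ge1.\tag{8}$$

Given $f$, put $r:=(an\|f\|_H^2/M^2)^{p/(1+p)}$ and choose the integer $j$ with $r<j\le r+1$. Then

$$\gamma_j\|f\|_H^2=2I_p^{1/p}\Big(\frac rj\Big)^{1/p}\frac{M^2r}n\le2I_p^{1/p}\,\frac{M^2r}n .$$

The right-hand side of (8) is hence at most

$$4\,\mathcal E_D(f)+4c_p\frac{M^2r}n+\frac{M^2(128+96\tau)}n .$$

This proves the claim, since $c_pM^2r/n=w\|f\|_H^\theta$ and $\tau\ge1$. ∎

**Proof of Theorem 1:** We may assume $\tau\ge1$, since otherwise $1-3e^{-\tau}<0$. Let $\theta$ and $w$ be as in Corollary 3, and recall that $q>\theta$. Distinguishing the cases $z^{q-\theta}\ge w/\lambda$ and $z^{q-\theta}<w/\lambda$, we obtain for all $z\ge0$

$$wz^\theta\le\lambda z^q+b,\qquad\text{where}\quad b:=w\Big(\frac w\lambda\Big)^{\frac\theta{q-\theta}}=c_p^{\frac q{q-\theta}}\Big(\frac{a^{pq}M^{2q}}{\lambda^{2p}n^q}\Big)^{\frac1{q-2p+pq}}.\tag{9}$$

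The last equality uses $(1+p)(q-\theta)=q-2p+pq$.

Let $f_0\in H$ attain $A_q(\lambda)$, so that $\|f_0\|_H^q\le A_q(\lambda)/\lambda$. We also have $\|f_0\|_{L_2(P_X)}\le M$. Indeed, otherwise $Mf_0/\|f_0\|_{L_2(P_X)}$ would be the metric projection of $f_0$ onto the closed ball of radius $M$ about $0$ in $L_2(P_X)$. As this ball contains $f_P^*$, the projection would have no larger risk than $f_0$ and a strictly smaller $H$-norm, contradicting minimality. By (3), the number $B:=\max\{M,\|f_0\|_\infty\}$ thus satisfies

$$B^2\le M^2+C^2M^{2-2s}\Big(\frac{A_q(\lambda)}\lambda\Big)^{\frac{2s}q}.\tag{10}$$

Lemma 4 and Markov's inequality show that, with probability at least $1-e^{-\tau}$,

$$\mathcal E_D(f_0)\le\tfrac32\,\mathcal E(f_0)+\frac{16B^2\tau}n .\tag{11}$$

With probability at least $1-3e^{-\tau}$, both (11) and the conclusion of Corollary 3 hold. On this event we use the corollary with (9), then the definition (1), and then (11), to find

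$$\begin{aligned}\mathcal E(\widehat f_{D,\lambda})&\le4\big(\lambda\|f_{D,\lambda}\|_H^q+\mathcal E_D(f_{D,\lambda})\big)+4b+\frac{224M^2\tau}n\\&\le4\big(\lambda\|f_0\|_H^q+\mathcal E_D(f_0)\big)+4b+\frac{224M^2\tau}n\\&\le6A_q(\lambda)+4b+\frac{(64B^2+224M^2)\tau}n .\end{aligned}$$

Inserting (10) and the value of $b$ proves the theorem with $c_{p,q}:=4c_p^{q/(q-\theta)}$. ∎
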